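\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\title{\textbf{Leave-One-Out Kernel Goodness-of-Fit Tests: Exact Tail Conditions and the Null Limit Law}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the likelihood ratio $T_n$ between a leave-one-out Gaussian kernel density estimator (KDE) and a fitted parametric model on $\R^d$. The bandwidth may depend on the data and has order $n^{-\beta}$. For $\beta<\min(1/2,1/d)$ and every density with finite entropy, we prove that $n^{-1}\log T_n$ converges in probability to the Kullback--Leibler divergence if and only if $t^{\tau}P(\|X\|>t)\to0$, where $\tau=2/(1-2\beta)$. Almost sure convergence is equivalent to $\E\|X\|^\tau<\infty$. We then give a finite-sample expansion of $\log T_n$ that is uniform in the bandwidth and requires no smoothness. For univariate models with unbounded support and regular tails, it yields the exact order and the null limit law of $\log T_n$, which is a non-Gaussian series of squared extreme spacings. The parametric bootstrap is shown to be valid for these models. For the normality test with Silverman's bandwidth, smooth local alternatives are detected at the exact rate $n^{-3/10}(\log n)^{-1/2}$, while the power against the Cauchy and $t_3$ distributions tends to zero. An explicit correction restores consistency.
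\end{abstract}

\noindent\textbf{Keywords:} Bootstrap; Extreme spacings; Goodness-of-fit test; Kernel density estimation; Kullback--Leibler divergence.

\section{Introduction}

Comparing a fitted density with a nonparametric estimate is a standard way to check a statistical model. Bickel and Rosenblatt (1973) and Fan (1994) developed the distribution theory for comparisons based on integrated squared distance, where the null limit is normal. Likelihood comparisons are more delicate, because the logarithm magnifies errors in regions with few observations.

This difficulty is well known in likelihood cross-validation. Schuster and Gregory (1981) traced failures of that method to large gaps between extreme observations, and Broniatowski et al.\ (1989) characterized its $L^1$ consistency by the stability of the extremes. Hall (1987) showed that Kullback--Leibler loss depends on how the tails of the kernel compare with those of the density. For kernel estimators of entropy, Joe (1989), Hall and Morton (1993) and Kandasamy et al.\ (2015) obtained rates under smoothness conditions combined with tail or positivity conditions. Hong and White (2005) derived a normal null limit for a kernel entropy test of serial independence with compactly supported data. More recently, Devroye and Gy\"orfi (2021) found the exact condition for consistency in mean of a different estimator, the nearest-neighbor estimator of entropy.

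Let $X,X_1,X_2,\ldots$ be independent with density $f$ on $\R^d$, and consider the hypothesis
$$
H_0: f=f_0(\cdot;\theta)\quad\text{for some }\theta\in\Theta .
$$
Al-Labadi et al.\ (2026) proposed rejecting $H_0$ for large values of
\begin{equation}
T_n=\prod_{i=1}^n\frac{\hat f_{-i}(X_i)}{f_0(X_i;\hat\theta)}, \label{TS}
\end{equation}
where $\hat f_{-i}$ is the KDE computed without $X_i$ and $\hat\theta$ is the maximum likelihood estimator. They recommend the Gaussian kernel. Their main theorem states that $n^{-1}\log T_n$ converges in probability to $\KL(f\|f_0(\cdot;\theta^*))$, where $\theta^*$ is the pseudo-true parameter. It assumes that $f$ is continuous and, among other conditions, that
\begin{equation}
\sup_n\E\big[(\log\hat f_{-1}(X_1))^2\big]<\infty. \label{old}
\end{equation}
It provides neither a rate nor a limit distribution.

The present paper strengthens that theorem in three ways. First, we remove continuity and replace \eqref{old} by a necessary and sufficient condition on $f$, in every dimension. For $d=1$ and Silverman's bandwidth, \eqref{old} forces $P(|X|>t)=O(t^{-20})$, whereas the exact requirement is $o(t^{-10/3})$. Second, we expand $\log T_n$ with an explicit remainder, for densities that need not be smooth or bounded away from zero. Third, for $d=1$ we find the null limit law, and use it to prove bootstrap validity and to determine local power. The idea that isolated observations can dominate a leave-one-out likelihood belongs to the cross-validation literature above. To our knowledge, the exact criterion, the expansion and the limit law are new.

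Section~2 collects properties of the estimator. Section~3 contains the main theorems, and Section~4 treats the bootstrap test. Section~5 works out examples, and Section~6 discusses the scope of the results.

\section{Kernel Density Estimation}

This section defines the estimator and examines it separately in the bulk of the sample and in the tails.

\subsection{The Estimator and the Bandwidth}

Let $\phi_H$ be the $\mathcal N(0,H)$ density. The sample space $\cX$ is either $\R^d$, with $k_H(x,y)=\phi_H(x-y)$, or the half-line $[0,\infty)$, with the reflected kernel $k_H(x,y)=\phi_H(x-y)+\phi_H(x+y)$. In both cases $k_H$ is symmetric, integrates to one over $\cX$ in each argument, and lies between $\phi_H(x-y)$ and $2\phi_H(x-y)$. Put
$$
\hat f_{-i}(x)=\frac1{n-1}\sum_{j\ne i}k_H(x,X_j),\qquad
\bar f_H(x)=\E\,k_H(x,X),\qquad b(H)=\KL(f\|\bar f_H).
$$
Fix $0<\beta<1/d$ and $\Lambda\ge1$, and write
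$$
h=n^{-\beta},\qquad L=\log n,\qquad
\cH_n=\{H:\Lambda^{-1}h^2I\preceq H\preceq\Lambda h^2I\}.
$$
Throughout, $n\ge3$, and $C$ denotes a constant that does not depend on $n$ or on $H\in\cH_n$.

Let $R_i=\min_{j\ne i}\|X_i-X_j\|$ and $\rho_i=\min_{j\ne i}\|H^{-1/2}(X_i-X_j)\|$. The effect of isolated observations is measured by $D_n$ and removed in $\xi_i$, where
$$
D_n=\frac12\sum_{i=1}^n(\rho_i^2-1)_+,\qquad
\xi_i=\log\hat f_{-i}(X_i)+\frac12(\rho_i^2-1)_+ .
$$
The ratio of $\hat f_{-i}(X_i)$ to $\phi_H(0)e^{-\rho_i^2/2}$ lies between $1/(n-1)$ and $2$. Hence, for every sample,
\begin{equation}
|\xi_i|\le CL\qquad(1\le i\le n,\ H\in\cH_n). \label{crude}
\end{equation}

Data-driven bandwidths are handled by a net. There is a set $\cH_n'\subset\cH_n$ of at most $Cn^{d(d+1)}$ matrices such that each $H\in\cH_n$ has a neighbor $H'\in\cH_n'$ with $(1+n^{-2})^{-1}H\preceq H'\preceq(1+n^{-2})H$. For such a pair, and any probability measure $\pi$ on $\cX$,
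\begin{equation}
\left|\log\frac{\int k_{H'}(x,y)\pi(dy)}{\int k_H(x,y)\pi(dy)}\right|
\le\frac{C}{n^2}\left(L+\left|\log\int k_H(x,y)\pi(dy)\right|\right). \label{net}
\end{equation}
Indeed, $\int k_H(x,y)\pi(dy)$ is $\phi_H(0)$ or $2\phi_H(0)$ times $F_H=\E\exp\{-\|H^{-1/2}(x-Y)\|^2/2\}$, where $Y$ has law $\pi$ or its symmetrization. Jensen's inequality gives $F_{H'}\ge F_H^{1+n^{-2}}$ and $F_H\ge F_{H'}^{1+n^{-2}}$, and \eqref{net} follows.

\subsection{Behavior in the Bulk}

Partition $\R^d$ into dyadic cubes, called \emph{cells}, whose side is the largest power of two not exceeding $h/\sqrt{d\Lambda}$. Let $p(x)$ be the probability of the cell containing $x$. Points in the same cell satisfy $\|H^{-1/2}(x-y)\|\le1$, so
\begin{equation}
C^{-1}p(x)h^{-d}\le\bar f_H(x)\le Ch^{-d},\qquad
\frac{k_H(x,y)}{\bar f_H(x)}\le\frac C{p(x)}. \label{cell}
\end{equation}
The first lemma uses maximal and minimal functions, as in Devroye and Gy\"orfi (2021). The constants in this subsection depend only on $d,\beta,\Lambda$.

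\begin{lemma}\label{envelope}
Let $Z(x)=|\log f(x)|+\sup_n\sup_{H\in\cH_n}|\log\bar f_H(x)|$. For $t\ge0$,
$$
P\{Z(X)>C+2t\}\le Ce^{-t/2}+P\{f(X)>e^{t/2}\}+P\{\|X\|>e^{t/(2d)}\}.
$$
Moreover, $\sup_{H\in\cH_n}|\log\bar f_H(X)-\log f(X)|\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $f^*$ be the Hardy--Littlewood maximal function of $f$. Let $f_*(x)$ be the infimum of the averages of $f$ over dyadic cubes of side at most one that contain $x$. By \eqref{cell}, the bound $\phi_H\le C\phi_{\Lambda h^2I}$ and the Lebesgue differentiation theorem, both $f$ and $\bar f_H$ lie between $f_*/C$ and $Cf^*$ almost everywhere on $\cX$.

The set $\{f^*>e^t\}$ has Lebesgue measure at most $Ce^{-t}$. Its probability is therefore at most $P\{f(X)>e^{t/2}\}+Ce^{-t/2}$. Within a unit dyadic cube, $\{f_*<e^{-t}\}$ is a disjoint union of maximal dyadic cubes on which $f$ has average below $e^{-t}$, so it has probability at most $e^{-t}$. At most $Ce^{t/2}$ unit cubes meet the ball of radius $e^{t/(2d)}$. This proves the inequality.

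At a Lebesgue point $x$,
$$
\sup_{H\in\cH_n}|f*\phi_H(x)-f(x)|\le C\int|f(x-y)-f(x)|\,\phi_{\Lambda h^2I}(y)\,dy\to0.
$$
The reflected term is at most $\phi_H(x)$, which tends to zero uniformly in $H$ for each $x>0$.
\end{proof}

Let $G=\{x\in\cX:np(x)\ge L^2\}$. Call an index $i$ \emph{good} if $X_i\in G$, and \emph{bad} otherwise. Write $\Delta_i=\hat f_{-i}(X_i)/\bar f_H(X_i)-1$.

\begin{lemma}\label{bulk}
For every density $f$, the following hold with probability at least $1-Cn^{-2}$.
\begin{itemize}[leftmargin=2em]
\item[(i)] There are at most $2nP(X\notin G)+CL$ bad indices.
\item[(ii)] For all good $i$ and all $H\in\cH_n$, we have $\rho_i\le1$ and $\Delta_i^2\le CL/\{np(X_i)\}\le C/L$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is Bernstein's inequality. For part (ii), condition on $X_i=x\in G$. The cell of $x$ contains no other observation with probability at most $e^{-L^2/2}$. By \eqref{cell}, $1+\Delta_i$ is an average of $n-1$ independent variables in $[0,C/p(x)]$ with mean one, and hence with variance at most $C/p(x)$. Bernstein's inequality and a union bound give the claim for all good $i$ and all $H\in\cH_n'$.

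For a good index whose cell contains another observation, both $\log\hat f_{-i}(X_i)$ and $\log\bar f_H(X_i)$ are $O(L)$. By \eqref{net}, passing from the net to any $H\in\cH_n$ changes $\log(1+\Delta_i)$ by $O(L/n^2)$, which is absorbed in the bound.
\end{proof}

\subsection{Behavior in the Tails}

Let $Y_1\ge\cdots\ge Y_n$ be the ordered norms of $X_1,\ldots,X_n$. The observation of largest norm is at distance at least $Y_1-Y_2$ from all the others. Thus, for $H\in\cH_n$,
\begin{equation}
\frac{(Y_1-Y_2)^2}{\Lambda h^2}-1\le2D_n\le\frac{\Lambda}{h^2}\sum_{i=1}^nR_i^2. \label{sandwich}
\end{equation}
The next lemma shows that the same tail condition controls both sides. Its second part uses a dyadic volume argument of the kind found in Penrose and Yukich (2009).

\begin{lemma}\label{tails}
Let $s>0$.
\begin{itemize}[leftmargin=2em]
\item[(i)] If $Y_1-Y_2$ is $O_p(n^{1/s})$ or $o_p(n^{1/s})$, then $P(\|X\|>t)$ is $O(t^{-s})$ or $o(t^{-s})$, respectively. If $Y_1-Y_2=O_p(n^{-s})$, then $X$ is bounded. If $Y_1-Y_2=o(n^{1/s})$ almost surely, then $\E\|X\|^s<\infty$.
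\item[(ii)] Suppose $s>2$ and $2/s>1-2/d$. If $P(\|X\|>t)=o(t^{-s})$, then $\sum_iR_i^2=o_p(n^{2/s})$. If $\E\|X\|^s<\infty$, then $\sum_iR_i^2=o(n^{2/s})$ almost surely.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V(u)=\inf\{t:P(\|X\|>t)\le u\}$. We may write $Y_k=V(U_{(k)})$, where $U_{(1)}<\cdots<U_{(n)}$ are uniform order statistics.

\medskip\noindent\textbf{Part (i).}
The event $\{U_{(1)}\le1/(2n),\ U_{(2)}>1/n\}$ has probability $\frac12(1-1/n)^{n-1}\ge1/(2e)$. On this event, $Y_1-Y_2\ge V(1/(2n))-V(1/n)$. This deterministic difference therefore has the order assumed for $Y_1-Y_2$. Summing over $n=2^j$ shows that $V(2^{-m})$ is $O(2^{m/s})$, $o(2^{m/s})$ or $O(1)$ in the three cases. This proves the first three assertions.

For the last one, suppose that $\E\|X\|^s=\infty$. Let
$$
A_n=\{\|X_n\|>2n^{1/s}\},\qquad B_n=\Big\{\max_{i<n}\|X_i\|\le n^{1/s}\Big\}.
$$
The $A_n$ are independent and $\sum_nP(A_n)=\infty$. By the tail bound just proved, $P(B_n)\to1$. Also, $B_n$ is independent of $(A_j)_{j\ge n}$. Splitting according to the last $A_n$ that occurs gives, for large $m$,
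$$
P\Big(\bigcup_{n=m}^N(A_n\cap B_n)\Big)\ge\frac12P\Big(\bigcup_{n=m}^NA_n\Big)\to\frac12\qquad(N\to\infty).
$$
So $Y_1-Y_2>n^{1/s}$ infinitely often with probability at least $1/2$, a contradiction.

\medskip\noindent\textbf{Part (ii).}
Relabel the observations by decreasing norm. Then $R_k\le2Y_k$ for $k<n$, and $R_n\le2Y_1$. Consider the block of indices $k<n$ with $2^m\le k<2^{m+1}$. The open balls with centers $X_k$ and radii $R_k/2$ are disjoint and lie in the ball of radius $2Y_{2^m}$ about the origin. Hence the sum of $R_k^d$ over the block is at most $(4Y_{2^m})^d$. With $\lambda=(1-2/d)_+<2/s$, H\"older's inequality yields
\begin{equation}
\sum_iR_i^2\le4Y_1^2+16\sum_{m\ge0:\,2^m<n}2^{m\lambda}Y_{2^m}^2. \label{packing}
\end{equation}

Under the tail condition, $Y_1=o_p(n^{1/s})$ and $V(u)\le Cu^{-1/s}$. For $k\ge2$, Jensen's inequality gives
$$
\E Y_k^2\le C\big(\E U_{(k)}^{-1}\big)^{2/s}=C\{n/(k-1)\}^{2/s}.
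$$
The terms of \eqref{packing} with $m\le m_0$ are $o_p(n^{2/s})$. The remaining terms have total mean at most $Cn^{2/s}2^{-m_0(2/s-\lambda)}$. Letting $m_0\to\infty$ proves the first claim. Under the moment condition, almost surely $Y_1=o(n^{1/s})$ and $\max_kkY_k^s\le\sum_i\|X_i\|^s=O(n)$. The same splitting then applies to each sample path.
\end{proof}

\section{Test Statistic and Asymptotic Results}

We now compute \eqref{TS} with a bandwidth matrix $\hat H$ that may depend on the whole sample. Whenever $D_n$ appears together with $T_n$, it is also evaluated at $\hat H$. Thus
\begin{equation}
\log T_n=\sum_{i=1}^n\xi_i-D_n-\sum_{i=1}^n\log f_0(X_i;\hat\theta). \label{decomp}
\end{equation}

\subsection{Necessary and Sufficient Conditions}

The first theorem uses three conditions.
\begin{itemize}[leftmargin=3em]
\item[(A1)] For some $0<\beta<1/d$, the eigenvalues of $n^{2\beta}\hat H$ and their reciprocals are $O_p(1)$.
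\item[(A2)] $\E|\log f(X)|<\infty$.
\item[(A3)] For some $\theta^*$, $n^{-1}\sum_i\log f_0(X_i;\hat\theta)\xrightarrow{p}\E\log f_0(X;\theta^*)$, and this limit is finite.
\end{itemize}
Their \emph{strong versions} require almost sure boundedness in (A1) and almost sure convergence in (A3). For $d=1$, Silverman's rule is
\begin{equation}
\hat H=\hat h^2,\qquad\hat h=0.9\min(\hat\sigma,\mathrm{IQR}/1.34)\,n^{-1/5}, \label{silverman}
\end{equation}
where $\hat\sigma$ and IQR are the sample standard deviation and interquartile range. It satisfies the strong version of (A1) for every density, because $\hat\sigma$ has a limit in $(0,\infty]$ and the IQR eventually stays in a compact subset of $(0,\infty)$. The multivariate normal reference rule does so with $\beta=1/(d+4)$ whenever the variances are finite.

\begin{theorem}\label{main}
Assume \textnormal{(A1)--(A3)}, and let $\kappa=\KL(f\|f_0(\cdot;\theta^*))$.
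\begin{itemize}[leftmargin=2em]
\item[(i)] If $\E\log(1+\|X\|)<\infty$, then $n^{-1}(\log T_n+D_n)\xrightarrow{p}\kappa$.
\item[(ii)] Let $\beta<1/2$ and $\tau=2/(1-2\beta)$. Then
$$
\frac1n\log T_n\xrightarrow{p}\kappa\quad\Longleftrightarrow\quad\lim_{t\to\infty}t^\tau P(\|X\|>t)=0.
$$
\item[(iii)] Under the strong versions of the conditions, \textnormal{(i)} holds almost surely and, for $\beta<1/2$,
$$
\frac1n\log T_n\to\kappa\ \text{almost surely}\quad\Longleftrightarrow\quad\E\|X\|^\tau<\infty.
$$
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part (i): The corrected statistic.}
By \eqref{decomp}, (A1), (A3) and the law of large numbers, it suffices to prove that, for each $\Lambda$,
\begin{equation}
\sup_{H\in\cH_n}\frac1n\sum_{i=1}^n|\xi_i-\log f(X_i)|\to0\quad\text{almost surely}. \label{uniformLLN}
\end{equation}
By the Borel--Cantelli lemma, the conclusions of Lemma~\ref{bulk} hold for all large $n$. Choose $\delta>0$ with $d(\delta+\beta)<1$. Counting the cells that meet the ball of radius $n^\delta$ gives
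$$
P(X\notin G)\le P(\|X\|>n^\delta)+Cn^{d(\delta+\beta)-1}L^2=o(1/L),
$$
by the logarithmic moment condition. There are thus $o(n/L)$ bad indices. By \eqref{crude}, their total contribution to $\sum_i|\xi_i|$ is $o(n)$. Their contribution to $\sum_i|\log f(X_i)|$ is also $o(n)$, by (A2), truncation and the strong law.

For $m\ge3$, put $Z_m(x)=\sup_{n\ge m}\sup_{H\in\cH_n}|\log\bar f_H(x)-\log f(x)|$. For good $i$ and large $n\ge m$, Lemma~\ref{bulk} gives
$$
|\xi_i-\log f(X_i)|\le CL^{-1/2}+Z_m(X_i).
$$
The upper limit in \eqref{uniformLLN} is therefore at most $\E Z_m(X)$. By Lemma~\ref{envelope}, $Z_m(X)\downarrow0$, and $Z_m(X)$ is dominated by the integrable variable $Z(X)$. This proves \eqref{uniformLLN}.

\medskip\noindent\textbf{Part (ii): Convergence in probability.}
Note that $nh^2=n^{2/\tau}$, $\tau>2$ and $2/\tau>1-2/d$. If the tail condition holds, then \eqref{sandwich} and Lemma~\ref{tails}(ii) give $D_n=o_p(n)$, and part (i) applies.

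Conversely, suppose that $n^{-1}\log T_n\xrightarrow{p}\kappa$. By \eqref{decomp}, \eqref{crude} and (A3), $D_n=O_p(nL)$. Then \eqref{sandwich} gives $Y_1-Y_2=O_p(\sqrt n)$, so $P(\|X\|>t)=O(t^{-2})$ by Lemma~\ref{tails}(i). Part (i) is now available and shows that $D_n=o_p(n)$. A second use of \eqref{sandwich} gives $Y_1-Y_2=o_p(n^{1/\tau})$, and Lemma~\ref{tails}(i) yields the tail condition.

\medskip\noindent\textbf{Part (iii): Almost sure convergence.}
The first claim follows from \eqref{uniformLLN}. Each side of the stated equivalence implies the logarithmic moment condition, the left side by part (ii). It remains to show that $D_n=o(n)$ almost surely if and only if $\E\|X\|^\tau<\infty$. This follows from \eqref{sandwich} and the almost sure assertions of Lemma~\ref{tails}.
\end{proof}

\begin{remark}[Comparison with the earlier conditions]
Condition \textnormal{(A2)} is part of \textnormal{(C1)} in Al-Labadi et al.\ (2026), and \textnormal{(A3)} follows from their \textnormal{(C2)}, \textnormal{(C4)} and \textnormal{(C5)} by uniform integrability. Take a bandwidth that is symmetric in the observations and satisfies \textnormal{(A1)} with $\beta=1/(d+4)$. Then \eqref{old} gives $\max_i|\log\hat f_{-i}(X_i)|=O_p(\sqrt n)$. By \eqref{crude}, $\max_i\rho_i^2=O_p(\sqrt n)$, so $Y_1-Y_2=O_p(n^{1/4-\beta})$. By Lemma~\ref{tails}, their assumption forces a tail exponent of at least $4(d+4)/d$. The exact threshold is $\tau=2(d+4)/(d+2)$. These values are $20$ and $10/3$ for $d=1$, and $12$ and $3$ for $d=2$.
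\end{remark}

\begin{remark}[Compactly supported kernels]
For a compactly supported kernel under \textnormal{(A1)}, $P(T_n>0)\to1$ implies $Y_1-Y_2=O_p(n^{-\beta})$. By Lemma~\ref{tails}, $X$ is then bounded. With the Epanechnikov, uniform or biweight kernel, $n^{-1}\log T_n$ therefore has no finite limit for any density with unbounded support.
\end{remark}

\subsection{A Finite-Sample Expansion}

Let $v_n=\sum_A\min\{1,nP(X\in A)\}$, where $A$ runs over the cubes of the grid of side $h$. This quantity is at least one, and it has the order of the expected number of occupied cubes.

We use the following consequence of Gin\'e et al.\ (2000, Theorem~3.3) and the decoupling inequality of de la Pe\~na and Montgomery-Smith (1995). Let $\psi$ be bounded and symmetric, with $\E\psi(x,X)=0$ for all $x$. There is a universal constant $C_0$ such that, for $t\ge1$, with probability at least $1-C_0e^{-t}$,
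\begin{equation}
\Big|\sum_{i\ne j}\psi(X_i,X_j)\Big|\le C_0\Big\{tn\big(\E\psi(X_1,X_2)^2\big)^{1/2}
+t^{3/2}\big(n\sup_x\E\psi(x,X)^2\big)^{1/2}+t^2\sup|\psi|\Big\}. \label{GLZ}
\end{equation}

\begin{theorem}\label{expansion}
Suppose that $\E[f(X)^a+\|X\|^a]\le M$ for some $a>0$. With probability at least $1-Cn^{-2}$, simultaneously for all $H\in\cH_n$,
$$
\left|\sum_{i=1}^n\log\frac{\hat f_{-i}(X_i)}{f(X_i)}+D_n+nb(H)\right|
\le C\Big\{L^3v_n+L^{3/2}\sqrt{nb(H)}\Big\}.
$$
The constant depends only on $d,\beta,\Lambda,a$ and $M$.
\end{theorem}

\begin{proof}
Cells and grid cubes have comparable sides, so the sum of $\min(1,np)$ over the cells is at most $Cv_n$. Consequently,
\begin{equation}
\E\frac{\I_G(X)}{p(X)}\le Cv_n,\qquad nP(X\notin G)\le CL^2v_n. \label{count}
\end{equation}
By Lemma~\ref{envelope}, $Z(X)$ has an exponential tail. We may thus choose $C_1$ such that both $P\{Z(X)>C_1L\}$ and $\E[Z(X);Z(X)>C_1L]$ are at most $n^{-3}$.

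We restrict attention to the event where $\max_iZ(X_i)\le C_1L$ and the conclusions of Lemma~\ref{bulk} hold. There, the expression to be bounded equals
\begin{equation}
\sum_{i\text{ bad}}\{\xi_i-\log\bar f_H(X_i)\}
+\Big\{nb(H)-\sum_{i=1}^n\log\frac{f(X_i)}{\bar f_H(X_i)}\Big\}
+\sum_{i\text{ good}}\log(1+\Delta_i). \label{three}
\end{equation}
The first sum has at most $CL^2v_n$ terms, each $O(L)$ uniformly in $H$. By \eqref{net}, the other two terms and $nb(H)$ itself change by $O(L/n)$ when $H$ is replaced by its neighbor in the net. It therefore suffices to treat a fixed $H\in\cH_n'$. Each concentration inequality below is applied, unconditionally, with failure probability $O(n^{-d(d+1)-2})$. Write
$$
\eta=\int\big(\sqrt f-\sqrt{\bar f_H}\big)^2\le b(H).
$$

\medskip\noindent\textbf{Step 1: The smoothing term.}
The variable $\log(f/\bar f_H)(X)\,\I\{Z(X)\le C_1L\}$ is bounded by $C_1L$, and its mean is within $n^{-3}$ of $b(H)$. Since $|\log z|\le CL|\sqrt z-1|$ for $z\ge e^{-C_1L}$, its second moment is at most $CL^2\eta$. By Bernstein's inequality, the second term of \eqref{three} is at most $C(L^{3/2}\sqrt{n\eta}+L^2)$ in absolute value.

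\medskip\noindent\textbf{Step 2: Linearization.}
By Lemma~\ref{bulk}, for large $n$,
$$
\sum_{i\text{ good}}|\log(1+\Delta_i)-\Delta_i|\le CL\sum_{i=1}^n\frac{\I_G(X_i)}{np(X_i)}\le CL(v_n+L).
$$
The last bound uses \eqref{count} and Bernstein's inequality for summands in $[0,1]$. Next, put
$$
w(x,y)=\I_G(x)\frac{k_H(x,y)}{\bar f_H(x)},\qquad g(y)=\E w(X,y).
$$
Since $\E w(x,X)=\I_G(x)$, the Hoeffding decomposition reads
\begin{equation}
\sum_{i\text{ good}}\Delta_i=\sum_{j=1}^n\{g(X_j)-\E g(X)\}+\sum_{i\ne j}\psi(X_i,X_j), \label{hoeffding}
\end{equation}
where $\psi$ is the symmetrization of $\{w(x,y)-\I_G(x)-g(y)+\E g(X)\}/(n-1)$. By \eqref{cell},
$$
0\le g(y)\le Ch^d\sum_{\text{cells }A}\ \sup_{x\in A}\phi_H(x-y)\le C.
$$
This is a version of the covering bound of Devroye and Wagner (1980).

\medskip\noindent\textbf{Step 3: The degenerate term.}
We have $0\le w(x,y)\le C\I_G(x)/p(x)\le Cn$. It follows that
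$$
\E w(x,X)^2\le Cn,\qquad\E w(X,y)^2\le Cn\,g(y)\le Cn,\qquad\E w(X_1,X_2)^2\le Cv_n,
$$
the last by \eqref{count}. Inequality \eqref{GLZ} with $t=CL$ bounds the double sum in \eqref{hoeffding} by $C(L\sqrt{v_n}+L^2)$.

\medskip\noindent\textbf{Step 4: The linear term.}
Let $z=f/\bar f_H$ and $A=G\cap\{z\le4\}$. Write $g=g_1+g_2$, where $g_1(y)$ and $g_2(y)$ are the integrals of $k_H(x,y)z(x)$ over $x\in A$ and $x\in G\setminus A$. On $\{z>4\}$ we have $f\le4(\sqrt f-\sqrt{\bar f_H})^2$. Hence $P\{z(X)>4\}\le4\eta$, and
$$
\E g_2(X)^2\le C\,\E g_2(X)=C\,P(X\in G\setminus A)\le C\eta.
$$
Since $k_H(\cdot,y)$ is a probability density, Jensen's inequality gives
$$
\E\{g_1(X)-1\}^2\le\int_A(z-1)^2\bar f_H+\int_{\cX\setminus A}\bar f_H
\le9\eta+2P(X\notin A)+2\eta.
$$
Thus $n\,\mathrm{Var}\,g(X)\le C(n\eta+L^2v_n)$, by \eqref{count}. Bernstein's inequality bounds the first sum in \eqref{hoeffding} by $C(\sqrt{Ln\eta}+L^{3/2}\sqrt{v_n})$. Adding the bounds and using $v_n\ge1$ completes the proof.
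\end{proof}

\begin{corollary}\label{rates}
Assume \textnormal{(A1)} with $\beta=1/(d+4)$. Suppose that $f$ is bounded, that $\E e^{a\|X\|}<\infty$ for some $a>0$, and that $b(H)=O(\|H\|^2)$ as $H\to0$. Suppose also that $\sum_i\log\{f_0(X_i;\hat\theta)/f_0(X_i;\theta^*)\}=O_p(1)$. Then, with $m=\max(d,2)$,
$$
\log T_n=\sum_{i=1}^n\log\frac{f(X_i)}{f_0(X_i;\theta^*)}+O_p\big(n^{m/(d+4)}L^{m+3}\big).
$$
In particular, if $d\le3$ and $\omega^2=\mathrm{Var}\log\{f(X)/f_0(X;\theta^*)\}$ is finite, then
$$
\sqrt n\,(n^{-1}\log T_n-\kappa)\xrightarrow{d}\mathcal N(0,\omega^2).
$$
\end{corollary}

\begin{proof}
Here $Y_1=O_p(L)$, $v_n\le C(L/h)^d$ and $nb(H)\le Cnh^4=Ch^{-d}$. The volume argument of Lemma~\ref{tails} gives $\sum_iR_i^d\le(4Y_1)^d$, so $2D_n\le\sum_i\rho_i^m\le C(Y_1/h)^m$. Theorem~\ref{expansion} now gives the expansion. Its remainder is $o_p(\sqrt n)$ for $d\le3$.
\end{proof}

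\subsection{The Null Limit Law}

Let $d=1$, $\hat H=\hat h^2$ and $f=f_0(\cdot;\theta_0)$. Denote the quantile function of $f$ by $Q$. We use the following conditions.
\begin{itemize}[leftmargin=3em]
\item[(B1)] $n^\beta\hat h\xrightarrow{p}c\in(0,\infty)$ for some $0<\beta<1$, and $\sum_i\log\{f_0(X_i;\hat\theta)/f(X_i)\}=O_p(1)$.
\item[(B2)] $\E f(X)^a<\infty$ for some $a>0$, and $Q$ has a continuous derivative $q$ on $(0,1)$. As $u\downarrow0$, $q(1-u)$ is regularly varying with index $-1-\gamma$ for some $\gamma\ge0$, and $q(u)/q(1-u)\to r\in[0,\infty)$.
\item[(B3)] With $a_n=q(1-1/n)/n$, there is a finite $\mu$ such that $2nt_n^2a_n^{-2}b(t_n^2)\to\mu$ whenever $t_n\sim cn^{-\beta}$.
\end{itemize}
The constant $a_n$ is the scale of the gap between the two largest observations. Section~5 checks these conditions for standard models.

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process. Define
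\begin{equation}
s_0=\infty,\qquad s_k=\int_{\Gamma_k}^{\Gamma_{k+1}}t^{-1-\gamma}\,dt,\qquad
W_\gamma=\sum_{k=1}^\infty\min(s_{k-1},s_k)^2. \label{W}
\end{equation}
The series converges almost surely, since $s_k\le(\Gamma_{k+1}-\Gamma_k)\Gamma_k^{-1-\gamma}$ and $\Gamma_k\sim k$. For $\gamma=0$, the $s_k$ are independent exponential variables with means $1/k$. Let $W_\gamma'$ be an independent copy of $W_\gamma$.

\begin{theorem}\label{null}
Under \textnormal{(B1)--(B3)},
$$
S_n:=-\frac{2c^2}{n^{2\beta}a_n^2}\log T_n\xrightarrow{d}\mu+W_\gamma+r^2W_\gamma',
$$
and the limit has a continuous distribution.
\end{theorem}

\begin{proof}
\textbf{Step 1: Reduction to nearest-neighbor distances.}
Let $\varepsilon=\beta/4$. The sequence $a_n$ is regularly varying with index $\gamma\ge0$, so $n^\varepsilon a_n\to\infty$. By Potter's bounds (Bingham et al., 1987, Theorem~1.5.6) and the continuity of $q$, for large $n$,
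\begin{equation}
\max\{q(u),q(1-u)\}\le Cna_n(nu)^{\varepsilon-1}\qquad(1/n\le u\le3/4). \label{potter}
\end{equation}
Put $\lambda_n=a_n/h$, which eventually exceeds $n^{3\varepsilon}$. Integrating \eqref{potter} gives
$$
v_n\le4+h^{-1}\{Q(1-1/n)-Q(1/n)\}\le Cn^\varepsilon\lambda_n.
$$
By (B1) and (B3), $2n\hat h^2a_n^{-2}b(\hat H)\xrightarrow{p}\mu$, and so $nb(\hat H)=O_p(\lambda_n^2)$. Condition (B2) implies that $|X|$ has a finite moment of some positive order. Theorem~\ref{expansion} therefore applies, with remainder $o_p(\lambda_n^2)$. We obtain
\begin{equation}
-\frac{2\hat h^2}{a_n^2}\log T_n=\mu+\frac1{a_n^2}\sum_{i=1}^n(R_i^2-\hat h^2)_++o_p(1). \label{reduction}
\end{equation}

\medskip\noindent\textbf{Step 2: The extreme observations.}
Write the order statistics as $X_{(k)}=Q(U_{(k)})$, and let $u_k=1-U_{(n+1-k)}$. For fixed $m$, the vectors $(nu_k)_{k\le m+1}$ and $(nU_{(k)})_{k\le m+1}$ converge jointly to two independent copies of $(\Gamma_k)_{k\le m+1}$. Moreover,
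$$
\frac{X_{(n+1-k)}-X_{(n-k)}}{a_n}=\int_{nu_k}^{nu_{k+1}}\frac{q(1-t/n)}{q(1-1/n)}\,dt.
$$
By regular variation, the integrand converges locally uniformly to $t^{-1-\gamma}$. At the lower end, the corresponding limit is $rt^{-1-\gamma}$. Each $R_i$ is the smallest spacing adjacent to $X_i$, and $\hat h/a_n\xrightarrow{p}0$. Hence the contribution to \eqref{reduction} of the $m$ largest and $m$ smallest observations converges in law to $W_\gamma+r^2W_\gamma'$ with both series truncated after $m$ terms.

\medskip\noindent\textbf{Step 3: The remaining observations.}
Represent $U_{(k)}$ as $\Gamma_k/\Gamma_{n+1}$. Consider the event where $U_{(m)}\ge1/n$ and $U_{(\lceil n/2\rceil+1)}\le3/4$. Its probability tends to one when first $n\to\infty$ and then $m\to\infty$. On this event, \eqref{potter} gives
$$
\frac1{a_n^2}\sum_{m<k\le\lceil n/2\rceil}(X_{(k+1)}-X_{(k)})^2
\le C\Big(\frac n{\Gamma_{n+1}}\Big)^{2\varepsilon}\sum_{k>m}(\Gamma_{k+1}-\Gamma_k)^2\,\Gamma_k^{2\varepsilon-2}.
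$$
Since $2-2\varepsilon>1$, the last sum is the tail of an almost surely convergent series. The upper half of the sample is treated in the same way. Together with Step~2 and (B1), this proves the stated convergence. It also shows that
\begin{equation}
S_n=\mu+V_n+o_p(1), \label{extremes}
\end{equation}
where $V_n$ is the sum of $R_i^2/a_n^2$ over the $\lfloor n^{1/4}\rfloor$ largest and the $\lfloor n^{1/4}\rfloor$ smallest observations.

Finally, given $\Gamma_2,\Gamma_3,\ldots$, the variable $\Gamma_1$ is uniform on $(0,\Gamma_2)$, and $W_\gamma$ is strictly decreasing in $\Gamma_1$. Thus the limit has no atoms.
\end{proof}

\section{Bootstrap Calibration}

Al-Labadi et al.\ (2026) calibrate the test by a parametric bootstrap. For a fixed number $B$ of replicates, their procedure is as follows.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=5em]
\item Compute $T_n$ from the data.
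\item Draw $B$ independent samples of size $n$ from $f_0(\cdot;\hat\theta)$. Recompute the parameter estimate and the bandwidth in each, and obtain $T_n^{*(1)},\ldots,T_n^{*(B)}$.
\item Reject $H_0$ for small values of $p_{\rm boot}=\big(1+\sum_{j=1}^B\I\{T_n^{*(j)}\ge T_n\}\big)/(B+1)$.
\end{enumerate}
Convergence of $n^{-1}\log T_n$ to zero does not by itself determine the level of this test. We establish the level using \eqref{extremes} and the fact that the extremes carry almost no information about $\theta$.

\begin{theorem}\label{boot}
Assume \textnormal{(B1)--(B3)}. Suppose that the model is differentiable in quadratic mean at $\theta_0$ and that $\hat\theta-\theta_0=O_p(n^{-1/2})$. Then $p_{\rm boot}$ converges in distribution to the uniform law on $\{1/(B+1),2/(B+1),\ldots,1\}$.
\end{theorem}

\begin{proof}
Let $\theta_n=\theta_0+O(n^{-1/2})$ be nonrandom. The law of the sample under $\theta_n$ is contiguous to its law under $\theta_0$ (van der Vaart, 1998, Theorem~7.2 and Example~6.5). Hence \eqref{extremes} also holds under $\theta_n$, with the same $c$, $a_n$ and $\mu$.

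Let $I_n=[Q(n^{-1/2}),Q(1-n^{-1/2})]$, and let $\dot\ell$ be the score at $\theta_0$. Differentiability in quadratic mean gives
$$
e_n:=\int_{I_n^c}\Big(\sqrt{f_0(\cdot;\theta_n)}-\sqrt f\Big)^2
\le\frac Cn\int_{I_n^c}\|\dot\ell\|^2f+o(1/n)=o(1/n).
$$
Let $\pi$ and $\pi'$ be the probabilities of $I_n^c$ under $\theta_0$ and $\theta_n$. Then $(\sqrt\pi-\sqrt{\pi'})^2\le e_n$, so both tend to zero. Once both are below $1/2$, we also have $(\sqrt{1-\pi}-\sqrt{1-\pi'})^2\le e_n$.

Now censor the sample by replacing each observation in $I_n$ with one fixed symbol. The two laws of a censored observation are at squared Hellinger distance at most $2e_n=o(1/n)$. The two laws of the censored sample are therefore at total variation distance $o(1)$. With probability tending to one, more than $n^{1/4}$ observations fall on each side of $I_n$, and then $V_n$ is determined by the censored sample. Thus $S_n$ has the same limit law under $\theta_n$ as under $\theta_0$.

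Since this law is continuous and the sequence $\theta_n$ was arbitrary, the distribution functions converge uniformly over $\|\theta-\theta_0\|\le K/\sqrt n$, for every $K$. The conditional law of a normalized bootstrap replicate therefore converges to the same limit in probability. The observed statistic and the $B$ replicates then converge jointly to independent variables with a common continuous law, and the rank of the first is uniform.
\end{proof}

We next determine the power of the normality test.

\begin{theorem}\label{power}
Let the null model be the univariate normal family with unknown mean, and with variance either unknown or equal to one. Use the bandwidth \eqref{silverman}.
\begin{itemize}[leftmargin=2em]
\item[(i)] If $f$ lies outside the model, satisfies \textnormal{(A2)} and has $P(|X|>t)=o(t^{-10/3})$, then $p_{\rm boot}\xrightarrow{p}1/(B+1)$.
\item[(ii)] If $P(|X|>t)\sim At^{-\nu}$ with $A>0$ and $0<\nu<10/3$, then $n^{-1}\log T_n\xrightarrow{p}-\infty$ and $p_{\rm boot}\xrightarrow{p}1$.
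\item[(iii)] Let the data have density $(1+\varepsilon_nu)\phi_1$, where $u$ is twice continuously differentiable and compactly supported, $\int u^2\phi_1=1$, and $\int x^ju(x)\phi_1(x)\,dx=0$ for $j=0,1,2$. If $\varepsilon_n\to0$ and $n^{3/5}\varepsilon_n^2\log n\to\delta\in[0,\infty]$, then
$$
-3.24\,\frac{\log n}{n^{2/5}}\log T_n\xrightarrow{d}W_0+W_0'-1.62\,\delta.
$$
In particular, $p_{\rm boot}$ has its null limit law if $\delta=0$, and $p_{\rm boot}\xrightarrow{p}1/(B+1)$ if $\delta=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
By invariance, the replicates are independent of the data and have the law of $T_n$ under $\mathcal N(0,1)$. By Theorem~\ref{main}, $n^{-1}\log T_n^{*(j)}\xrightarrow{p}0$.

\medskip\noindent\textbf{Part (i): Light tails.}
The variance is finite, so (A3) holds. Since $\kappa>0$, Theorem~\ref{main}(ii) gives the result.

\medskip\noindent\textbf{Part (ii): Heavy tails.}
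The maximized likelihood is at least the likelihood of $\mathcal N(0,1)$. By \eqref{decomp} and \eqref{crude},
$$
\log T_n\le-D_n+\frac12\sum_iX_i^2+O_p(nL).
$$
Truncation at a large multiple of $n^{1/\nu}$ shows that $\sum_iX_i^2=O_p(nL+n^{2/\nu})$. Also,
$$
n^{-1/\nu}(Y_1-Y_2)\xrightarrow{d}A^{1/\nu}\big(\Gamma_1^{-1/\nu}-\Gamma_2^{-1/\nu}\big)>0.
$$
By \eqref{sandwich}, $D_n/n^{2/\nu+2/5}$ is bounded away from zero in probability. Since $2/\nu+2/5>\max(1,2/\nu)$, the term $-D_n$ dominates.

\medskip\noindent\textbf{Part (iii): Local alternatives.}
Write $f=(1+\varepsilon_nu)\phi_1$. The heat equation gives
$$
\bar f_{t^2}-f=(\phi_{1+t^2}-\phi_1)+\frac{\varepsilon_n}2\int_0^{t^2}(u\phi_1)''*\phi_s\,ds.
$$
Since $|(u\phi_1)''|\le C\phi_1$, the last term is bounded by $Ct^2\phi_{1+t^2}$ for $t\le1$. For large $n$ we have $\bar f_{t^2}\ge\phi_{1+t^2}/2$, and direct integration gives
$$
\int\frac{(\phi_{1+t^2}-\phi_1)^2}{\phi_{1+t^2}}=\frac{1+t^2}{\sqrt{1+2t^2}}-1=O(t^4).
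$$
Thus $b(t^2)\le\int(f-\bar f_{t^2})^2/\bar f_{t^2}\le Ct^4$, uniformly in large $n$.

The quantile function of $f$ equals the standard normal one outside a fixed compact subinterval of $(0,1)$, and its derivative is uniformly bounded on that subinterval. Hence $\gamma=0$, $r=1$, $a_n^2\sim1/(2L)$ and $\mu=0$. Moreover, $n^{1/5}\hat h\xrightarrow{p}0.9$, because the standard normal interquartile range exceeds $1.34$. The constants in Theorem~\ref{expansion} and in \eqref{potter} are uniform in $n$, so the proof of Theorem~\ref{null} applies to this sequence of densities. With $z_n=3.24\,Ln^{-2/5}$, it gives
$$
-z_n\sum_i\log\frac{\hat f_{-i}(X_i)}{f(X_i)}\xrightarrow{d}W_0+W_0'.
$$
The first two sample moments are within $O_p(n^{-1/2})$ of $0$ and $1$, so $\sum_i\log\{f_0(X_i;\hat\theta)/\phi_1(X_i)\}=O_p(1)$. Finally, put $\delta_n=n^{3/5}\varepsilon_n^2L$. The variable $z_n\sum_i\log\{1+\varepsilon_nu(X_i)\}$ has mean $(1.62+o(1))\delta_n$ and variance $O(z_n\delta_n)$. It therefore tends to $1.62\,\delta$ in probability. Combining the three terms proves the limit. The statements on $p_{\rm boot}$ follow because the replicates obey the same limit with $\delta=0$.
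\end{proof}

\begin{remark}[A consistent correction]
The failure in part \textnormal{(ii)} disappears if $\log T_n$ is replaced by $\log T_n+D_n$, which has the same invariance and uses the same pairwise distances. Let $f$ be any alternative with finite entropy and $\E\log(1+|X|)<\infty$. If its variance is finite, then $n^{-1}(\log T_n+D_n)\xrightarrow{p}\kappa>0$ by Theorem~\ref{main}\textnormal{(i)}. Otherwise the sample variance diverges, and \eqref{uniformLLN} shows that the limit is $+\infty$. Under the null the limit is zero. The corrected normality test is thus consistent against all these alternatives, including the Cauchy distribution.
\end{remark}

\section{Examples}

We now specialize the results. The univariate examples use the bandwidth \eqref{silverman}.

\subsection{Univariate Examples}

\noindent\textbf{Example 1.} \textit{The Normal Model.}
For a normal density with standard deviation $\sigma$, we have $q(1-u)=q(u)\sim\sigma/\{u\sqrt{2\log(1/u)}\}$, $c=0.9\sigma$ and $b(t^2)=O(t^4)$. Theorem~\ref{null} gives
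$$
-3.24\,\frac{\log n}{n^{2/5}}\log T_n\xrightarrow{d}W_0+W_0'.
$$
Under $H_0$, therefore, $\log T_n$ tends to $-\infty$, and $n^{-1}\log T_n$ has exact order $n^{-3/5}/\log n$. By Theorem~\ref{power}, the test is consistent against the $t_7$ and logistic distributions, while its power against $t_3$ and Cauchy tends to zero.

Al-Labadi et al.\ (2026) report high rejection rates against the last two for $n\le200$. Our result is asymptotic and concerns \eqref{TS} as defined. It does not cover implementations that put a numerical floor under small density values, and we have not examined their code.

\medskip\noindent\textbf{Example 2.} \textit{The Laplace and Exponential Models.}
Let $f(x)=e^{-|x|}/2$, let $N$ be standard normal, and put $\zeta(z)=\E|z+N|-|z|$ and $J=\int_\R\zeta^2$. Uniformly in $x$,
$$
\frac{\bar f_{t^2}(x)}{f(x)}-1=\E e^{|x|-|x+tN|}-1=-t\,\zeta(x/t)+O(t^2).
$$
The left side has mean zero under $f$ and mean square asymptotic to $Jt^3/2$. Expanding the logarithm gives $b(t^2)\sim Jt^3/4$. The exponential density with the reflected kernel has the same ratio for $x>0$, and hence the same $b$.

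With scale parameter $\sigma$, both models have $\gamma=0$ and $a_n=\sigma$. Writing $c_0=c/\sigma$, we obtain
$$
-2c_0^2\,n^{-2/5}\log T_n\xrightarrow{d}\tfrac12Jc_0^5+W_0+r^2W_0'.
$$
Here $r=1$ and $c_0=0.9(\log4)/1.34$ for the Laplace model, while $r=0$ and $c_0=0.9(\log3)/1.34$ for the exponential model.

\medskip\noindent\textbf{Example 3.} \textit{The Student Model.}
For a $t_\nu$ density, $f'/f$ and $f''/f$ are bounded. Taylor's formula gives $|\bar f_{t^2}-f|\le Ct^2f$ for $t\le1$, so $b(t^2)=O(t^4)$. Conditions (B2) and (B3) hold with $\gamma=1/\nu$, $r=1$ and $\mu=0$. With a consistent root of the likelihood equations, $-\log T_n$ has exact order $n^{2/5+2/\nu}$. For $\nu<10/3$, $n^{-1}\log T_n$ thus diverges even under $H_0$. The bootstrap test still has the correct asymptotic level by Theorem~\ref{boot}, including when $\nu$ is estimated.

\subsection{A Multivariate Example}

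\noindent\textbf{Example 4.} \textit{The Multivariate Normal Model.}
Let $d\ge2$ and use the normal reference bandwidth. The divergence between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma+H)$ is $O(\|H\|^2)$. Under $H_0$, Corollary~\ref{rates} therefore gives
$$
n^{-1}\log T_n=O_p\big(n^{-4/(d+4)}(\log n)^{d+3}\big).
$$
For $d=2$ the threshold in Theorem~\ref{main} is $\tau=3$. Under the bivariate $t_3$ alternative, $t^3P(\|X\|>t)$ has a positive limit, so $n^{-1}\log T_n$ does not converge to the Kullback--Leibler divergence.

\section{Discussion and Conclusion}

This paper characterized when the leave-one-out Gaussian KDE likelihood ratio estimates the Kullback--Leibler divergence, both weakly and strongly, in every dimension. The obstruction is the nearest-neighbor term $D_n$. For the univariate models considered, the same term determines the null limit law and the local power. Adding it back gives a statistic that converges under a logarithmic moment condition alone.

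The results concern the Gaussian kernel, with or without reflection at one endpoint, and bandwidths of polynomial order. For $d\ge2$ we obtained an upper bound on the null rate, and the null limit law remains open. Convergence to the univariate limit may be slow, so we suggest keeping the bootstrap for calibration in practice.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Al-Labadi, L., Alzaatreh, A., Yu, R. and Bao, K. (2026). Goodness-of-fit tests via kernel density estimation: univariate and multivariate approaches. arXiv:2610.22541.
\item Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. \emph{Ann. Statist.} 1, 1071--1095.
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
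\item Broniatowski, M., Deheuvels, P. and Devroye, L. (1989). On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate. \emph{Ann. Statist.} 17, 1070--1086.
\item de la Pe\~na, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. \emph{Ann. Probab.} 23, 806--816.
\item Devroye, L. and Gy\"orfi, L. (2021). On the consistency of the Kozachenko--Leonenko entropy estimate. arXiv:2102.12952.
\item Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. \emph{Ann. Statist.} 8, 231--239.
\item Fan, Y. (1994). Testing the goodness of fit of a parametric density function by kernel method. \emph{Econometric Theory} 10, 316--356.
\item Gin\'e, E., Lata{\l}a, R. and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, 13--38. Birkh\"auser.
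\item Hall, P. (1987). On Kullback--Leibler loss and density estimation. \emph{Ann. Statist.} 15, 1491--1519.
\item Hall, P. and Morton, S. C. (1993). On the estimation of entropy. \emph{Ann. Inst. Statist. Math.} 45, 69--88.
\item Hong, Y. and White, H. (2005). Asymptotic distribution theory for nonparametric entropy measures of serial dependence. \emph{Econometrica} 73, 837--901.
\item Joe, H. (1989). Estimation of entropy and other functionals of a multivariate density. \emph{Ann. Inst. Statist. Math.} 41, 683--697.
\item Kandasamy, K., Krishnamurthy, A., P\'oczos, B., Wasserman, L. and Robins, J. M. (2015). Nonparametric von Mises estimators for entropies, divergences and mutual informations. \emph{Advances in Neural Information Processing Systems} 28, 397--405.
\item Penrose, M. D. and Yukich, J. E. (2009). Laws of large numbers and nearest neighbor distances. arXiv:0911.0331.
\item Schuster, E. F. and Gregory, G. G. (1981). On the nonconsistency of maximum likelihood nonparametric density estimators. In \emph{Computer Science and Statistics: Proceedings of the 13th Symposium on the Interface}, 295--298. Springer.
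\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\end{document}
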